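# The Exact Complexity of Model Checking Standpoint LTL for Every Observation Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghamov et al. studied model checking for linear temporal logic with standpoint modalities (SLTL) under five semantics and left the exact complexity open for three of them. We determine it for each semantics, each bound on the alternation depth, and each fixed *architecture*, that is, each assignment of subsets of a nonempty set of propositions to the agents. For unbounded alternation depth the results are as follows. Under the decremental semantics the problem is PSPACE-complete. Under the incremental semantics it is $(r-1)$-EXPSPACE-complete, where $r$ is a combinatorial rank of the architecture. Under the pure observation-based semantics it is $(r-1)$-EXPSPACE-complete if the observer sets of any two propositions are nested or disjoint, and TOWER-complete otherwise. Each $k$-EXPSPACE lower bound with $k\ge1$ holds for a fixed formula.

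## 1 Introduction

Temporal logics of knowledge describe how the information of several agents develops over time. Under perfect recall, their model checking problem is non-elementary [17]. For LTL with knowledge operators (LTLK), Bozzelli, Maubert and Murano showed that alternation depth $d$ gives an $(d-1)$-EXPSPACE-complete problem [4]. With past operators, even depth one is EXPSPACE-complete [3].

Standpoint LTL [8, 11] adds to LTL the modalities of standpoint logic [12]. The formula $\langle\!\langle a\rangle\!\rangle\varphi$ says that agent $a$ regards $\varphi$ as possible. In the model checking problem of Aghamov, Baier, Karimov, Majumdar, Ouaknine, Piribauer and Spork [1], each agent $a$ has its own transition system over a set $P_a$ of propositions. They consider five semantics, which specify the propositions whose past values a modality must respect. These are the step, public-history, pure observation-based, decremental and incremental semantics.

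They obtain PSPACE-completeness for the first two semantics and upper bounds for the other three. They ask whether the decremental semantics admits a polynomial-space algorithm, and whether the incremental and pure observation-based semantics have lower bounds beyond PSPACE.

The lower bounds for LTLK do not answer the second question. An LTLK structure can correlate the observations of the agents arbitrarily, whereas the agents of an SLTL structure are connected only through shared propositions. We show that the pattern of sharing, which we call the *architecture*, determines the complexity.

**Main contributions.** Theorem 5.8 gives the exact complexity for every semantics, every architecture and every bound on the alternation depth. Its main consequences are the following.

| Semantics and restriction | Upper bound stated in [1] | This paper |
|---|---|---|
| decremental | EXPTIME | PSPACE-complete |
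| incremental, $N$ agents | $(N-1)$-EXPSPACE | $(N-1)$-EXPSPACE-complete |
| incremental, architecture of rank $r\le N$ | $(N-1)$-EXPSPACE | $(r-1)$-EXPSPACE-complete |
| pure observation, depth $d\ge1$ | $(d-1)$-EXPSPACE | $(d-1)$-EXPSPACE-complete |
| pure observation, two agents | non-elementary | EXPSPACE-complete |
| pure observation, hierarchical architecture of rank $r$ | non-elementary | $(r-1)$-EXPSPACE-complete |
| pure observation, any other architecture | non-elementary | TOWER-complete |

The upper bounds also hold when the architecture is part of the input. The classification corrects one statement of [1]. For pairwise disjoint sets $P_a$, the pure observation-based problem is claimed there to be in EXPTIME, but it is EXPSPACE-complete (Remark 5.10).

Our algorithm refines the history automata of [1], which build on the powerset constructions of [4, 13]. It is already observed in [1] that an automaton reading only visible propositions needs no further powerset construction. We add a decomposition into independent groups, analogous to moving quantifiers inwards in first-order logic. The automata are explored on the fly, as in the polynomial-space algorithms of [4, 9]. Our hierarchy condition is the one that Dalvi and Suciu [6] use for conjunctive queries over probabilistic databases.

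The lower bounds use three classical tools: Stockmeyer's nested counters [15], the encoding of truth assignments by residues [16], and the bottleneck characterisation of PSPACE by Cai and Furst [5], which rests on Barrington's theorem [2]. The closest earlier construction is that of Gawrychowski et al. [10]. They prove that it is NEXPTIME-complete whether an NFA accepts all words of some length. We also store information in lengths of words. We arrange the relevant lengths in a prescribed order, so that a temporal formula can process them one after another.

The longer proofs are in the appendix.

## 2 Preliminaries

**Notations for strings.** Positions of a word $w$ are numbered from $0$, and $w[i]$ is the letter at position $i$. For words $g,g'$ over $2^P$ and $O\subseteq P$, we write $g\sim_O g'$ if $|g|=|g'|$ and $g[i]\cap O=g'[i]\cap O$ for all $i$.

**Transition systems.** A transition system $\mathcal T=(S,\to,\mathit{init},R,L)$ over $R\subseteq P$ has a finite state set, a total transition relation, one initial state and a labeling $L:S\to2^R$. The set $\mathit{Traces}^P(\mathcal T,s)$ contains the words $f\in(2^P)^\omega$ for which some path $s=s_0\to s_1\to\cdots$ satisfies $L(s_i)=f[i]\cap R$ for all $i$. We omit $s$ if $s=\mathit{init}$.

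**Complexity classes.** Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE contains the problems decidable in space $\exp_k(\mathrm{poly}(n))$, so $0$-EXPSPACE is PSPACE. Hardness for these classes refers to polynomial-time reductions. TOWER contains the problems decidable in time, or equivalently space, $\exp_{e(n)}(1)$ for some elementary function $e$. Hardness for TOWER refers to elementary reductions [14].

We use that LTL model checking is PSPACE-hard already with one proposition [7]. We also use the following theorem, in which $\mathit{Map}$ is the set of all maps from $\{1,\dots,5\}$ to itself.

**Theorem 2.1 (Cai and Furst [5]).** *For every $K\in\mathrm{PSPACE}$ there are a polynomial $\pi$ and a polynomial-time function $\gamma$ with values in $\mathit{Map}$ such that $x\in K$ iff the following holds. Starting from $1$ and applying the maps $\gamma(x,y)$ for all $y\in\{0,1\}^{\pi(|x|)}$ in lexicographic order yields $1$.*

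## 3 SLTL and observation architectures

### 3.1 Syntax

Let $P$ and $\mathit{Ag}$ be finite nonempty sets of propositions and agents. With $p\in P$ and $a\in\mathit{Ag}$, formulas are given by

$$\varphi::=\mathit{true}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathrm U\,\varphi\mid\langle\!\langle a\rangle\!\rangle\varphi .$$

The operators $\Diamond$ and $\Box$ are derived as usual. By a subformula we always mean an occurrence. A *standpoint subformula* has the form $\langle\!\langle a\rangle\!\rangle\psi$. It is *maximal* in $\varphi$ if it is not in the scope of another standpoint modality of $\varphi$.

Along each branch of the syntax tree, the modalities give a sequence of agents. The *alternation depth* $\mathit{ad}(\varphi)$ is the largest number of maximal blocks of equal agents in such a sequence.

### 3.2 Semantics

A *structure* $\mathfrak T=(\mathcal T_0,(\mathcal T_a)_{a\in\mathit{Ag}})$ consists of a transition system $\mathcal T_0$ over $P$ and systems $\mathcal T_a=(S_a,\to_a,\mathit{init}_a,P_a,L_a)$ with $P_a\subseteq P$.

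Fix a formula $\phi$ and a standpoint subformula $\chi$. Let $a_1,\dots,a_j$ be the agents on the branch from the root of $\phi$ to $\chi$, including the agent $a_j$ of $\chi$. The *observation set* $O_\chi$ depends on the semantics:

| step | public | pobs | decr | incr |
|---|---|---|---|---|
| $\varnothing$ | $P$ | $P_{a_j}$ | $P_{a_1}\cap\dots\cap P_{a_j}$ | $P_{a_1}\cup\dots\cup P_{a_j}$ |

A *point* is a pair $(g,f)\in(2^P)^*\times(2^P)^\omega$. It stands for position $|g|$ of the word $gf$, and its *history* is $g\,f[0]$. The LTL operators have their usual meaning at this position. For $\chi=\langle\!\langle a\rangle\!\rangle\varphi$, we have $(g,f)\models\chi$ iff there is a point $(g',f')$ with

$$g'f'\in\mathit{Traces}^P(\mathcal T_a),\qquad g'f'[0]\sim_{O_\chi}g\,f[0],\qquad (g',f')\models\varphi .$$

The truth of a standpoint formula therefore depends only on the history. Finally, $\mathfrak T\models\phi$ iff $(\varepsilon,f)\models\phi$ for all $f\in\mathit{Traces}^P(\mathcal T_0)$. These are the semantics of [1], where $(g,f)$ is written as the future-history pair $(f,g\,f[0])$.

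### 3.3 Architectures and their rank

The *architecture* of a structure is $\mathfrak A=(P,(P_a)_{a\in\mathit{Ag}})$. Put $V=\bigcup_aP_a$, and let $\mathit{Ag}(p)=\{a:p\in P_a\}$ be the set of *observers* of $p$. Two distinct propositions are *adjacent* if they have a common observer. The *components* of a set $C\subseteq V$ are the nonempty vertex sets of the connected components of this graph restricted to $C$.

**Definition 3.1.** $\mathfrak A$ is *hierarchical* if for all $p,q\in P$ the sets $\mathit{Ag}(p)$ and $\mathit{Ag}(q)$ are disjoint or comparable under inclusion.

A *descent* of length $k\ge0$ is a sequence $(a_1,C_1),\dots,(a_k,C_k)$ such that

- $C_1$ is a component of $V\setminus P_{a_1}$, and
- for $j\ge2$, the set $P_{a_j}$ meets $C_{j-1}$, and $C_j$ is a component of $C_{j-1}\setminus P_{a_j}$.

The *rank* $\mathrm{rk}(\mathfrak A)$ is one plus the maximal length of a descent.

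**Lemma 3.2.**

*(a) $\mathrm{rk}(\mathfrak A)\le|\mathit{Ag}|$, and $\mathrm{rk}(\mathfrak A)=1$ iff all sets $P_a$ are equal.*

*(b) If there is a chain $\mathit{Ag}\supsetneq\mathit{Ag}(p_1)\supsetneq\dots\supsetneq\mathit{Ag}(p_k)\ne\varnothing$, then there is a descent of length $k$. For hierarchical architectures the converse holds too.*

**Example 3.3.** The architecture with $N$ agents and $P_i=\{p_1,\dots,p_{i-1}\}$ is hierarchical and has rank $N$. Architectures with two agents, or with pairwise disjoint sets $P_a$, are hierarchical and have rank at most $2$. The architecture with the three sets $\{p\},\{q\},\{p,q\}$ has rank $2$ and is not hierarchical.

For a semantics $*$ we define

$$\mathrm{rk}_*(\mathfrak A)=\begin{cases}1&\text{if }*\in\{\text{step},\text{public},\text{decr}\},\\ \mathrm{rk}(\mathfrak A)&\text{if }*=\text{incr, or }*=\text{pobs and }\mathfrak A\text{ is hierarchical},\\ \infty&\text{if }*=\text{pobs and }\mathfrak A\text{ is not hierarchical}.\end{cases}$$

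## 4 Model checking with families of monitors

Fix a semantics and an instance $(\mathfrak T,\phi)$ of size $n$. We represent the information that a subformula needs about the past by a family of automata, and we record which propositions each automaton reads.

**Monitors.** A *monitor* $M$ is a deterministic automaton over $2^P$ without acceptance condition, together with a *support* $X\subseteq P$. Its transition on a letter $H$ depends only on the current state and $H\cap X$. We write $M(g)$ for the state reached on $g$. For a family $\Gamma$ of monitors, $\Gamma(g)$ is the tuple of their states and $\delta_\Gamma$ is their joint transition function. We use two kinds of monitors.

First, let $\chi=\langle\!\langle a\rangle\!\rangle\varphi$ and $O=O_\chi$. The *basic monitor* $B_\chi$ has *level* $1$, support $P_a\cap O$, state set $2^{S_a}$, initial state $\{\mathit{init}_a\}$ and transitions

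$$\delta(Z,H)=\{s':\ s\in Z,\ s\to_as',\ L_a(s)\cap O=H\cap P_a\cap O\}.$$

Let $\mathit{Post}_a(g)$ be the set of last states of initial paths $s_0\dots s_{|g|}$ of $\mathcal T_a$ with $L_a(s_i)=g[i]\cap P_a$ for $i<|g|$. Then $B_\chi(g)=\bigcup_{g'\sim_Og}\mathit{Post}_a(g')$.

Second, let $\Gamma$ be a nonempty family whose supports have union $X$. The states of the monitor $\mathit{pow}(\Gamma,O)$ are sets of state tuples of $\Gamma$. Its initial state is $\{\Gamma(\varepsilon)\}$, and

$$\delta(Z,H)=\{\delta_\Gamma(z,H'):\ z\in Z,\ H'\cap O=H\cap O\}.$$

Thus $\mathit{pow}(\Gamma,O)(g)=\{\Gamma(g'):g'\sim_Og\}$. Its support is $X\cap O$, and its level is one more than the largest level in $\Gamma$.

**The family of a subformula.** If $\psi$ is not a standpoint formula, $\mathcal M_\psi$ is the disjoint union of the families of its maximal standpoint subformulas. In particular it is empty for LTL formulas.

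Now let $\chi=\langle\!\langle a\rangle\!\rangle\varphi$ and $O=O_\chi$. A member of $\mathcal M_\varphi$ is *visible* if its support is contained in $O$. Two other members are *linked* if their supports share a proposition outside $O$. The classes of the transitive closure of this relation are the *groups*. The family $\mathcal M_\chi$ consists of

- the basic monitor $B_\chi$,
- the visible members of $\mathcal M_\varphi$, and
- the monitor $\mathit{pow}(\Gamma,O)$ for each group $\Gamma$.

Every family has at most $n$ members, and all supports in $\mathcal M_\chi$ are contained in $O_\chi\cap V$.

**Lemma 4.1.** *For $\chi$ as above, let $\mathit{Poss}_\chi(g)=\{(s,\mathcal M_\varphi(g')):g'\sim_Og,\ s\in\mathit{Post}_a(g')\}$. Up to the order of coordinates,*

$$\mathit{Poss}_\chi(g)=B_\chi(g)\times\prod_{M\text{ visible}}\{M(g)\}\times\prod_{\Gamma\text{ group}}\mathit{pow}(\Gamma,O)(g).$$

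*Proof.* The inclusion from left to right is immediate. For the converse, let $Y_0=P_a\setminus O$, and let $Y_\Gamma$ be the set of propositions outside $O$ that occur in supports of members of $\Gamma$.

These sets are pairwise disjoint. For different groups this holds by definition. Under pobs, public and incr we have $Y_0=\varnothing$. Under step and decr there are no groups, since the observation sets inside $\varphi$ are contained in $O$.

Given an element of the right-hand side, choose a witness $g_0\sim_Og$ for its first coordinate and a witness $g_\Gamma\sim_Og$ for each group. Let $g'$ agree with $g_0$ on $Y_0$, with $g_\Gamma$ on $Y_\Gamma$, and with $g$ elsewhere. Then $g'$ is a witness for all coordinates at once. ∎

**Lemma 4.2.** *If all monitors constructed for $\phi$ have level at most $m\ge1$, then $\mathfrak T\models\phi$ can be decided in space polynomial in $\exp_{m-1}(2n^2)$.*

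*Proof.* Encode sets by bit vectors. A state of a monitor of level $j$ has at most $b_j$ bits, where $b_1=n$ and $b_{j+1}=2^{nb_j}$. Induction gives $2nb_j\le\exp_{j-1}(2n^2)$. Put $b=b_m$. Transitions of monitors are computable in space $\mathrm{poly}(b)$, by enumerating $z$ and $H'$ and recursing to depth at most $n$.

We define a procedure $\mathit{Eval}(\chi,z,H)$ that decides $(g,f)\models\chi$ whenever $z=\mathcal M_\chi(g)$ and $H=f[0]$. Let $\chi=\langle\!\langle a\rangle\!\rangle\varphi$. Replace the maximal standpoint subformulas $\chi_1,\dots,\chi_k$ of $\varphi$ by fresh propositions $p_1,\dots,p_k$, and call the resulting LTL formula $\varphi'$. It has a Büchi automaton whose states have polynomial size and whose transitions can be checked in polynomial space [18].

Consider the graph whose vertices are tuples $(s,y,H',q)$. Here $s\in S_a$, $y$ is a state tuple of $\mathcal M_\varphi$, $H'\subseteq P$ satisfies $H'\cap P_a=L_a(s)$, and $q$ is a Büchi state. Along an edge,

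- $s$ takes a transition of $\mathcal T_a$,
- $y$ reads $H'$,
- $q$ reads $H'\cup\{p_j:\mathit{Eval}(\chi_j,y_j,H')\text{ accepts}\}$, where $y_j$ is the part of $y$ belonging to $\chi_j$, and
- the next letter is chosen freely among those matching the new state of $\mathcal T_a$.

Suppose $y=\mathcal M_\varphi(g')$. By induction, there is an accepting path from some vertex $(s,y,H',q)$ with $q$ initial iff $(g',f')\models\varphi$ for some $f'\in\mathit{Traces}^P(\mathcal T_a,s)$ with $f'[0]=H'$. Moreover, $g'f'\in\mathit{Traces}^P(\mathcal T_a)$ iff $f'\in\mathit{Traces}^P(\mathcal T_a,s)$ for some $s\in\mathit{Post}_a(g')$.

Hence $(g,f)\models\chi$ iff such a path exists for some $(s,y)\in\mathit{Poss}_\chi(g)$ and some $H'\sim_{O_\chi}H$. By Lemma 4.1, these start vertices can be enumerated from $z$ and $H$. The procedure searches for an accepting lasso by Savitch's algorithm and recomputes edges when it needs them.

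Each active call uses space $\mathrm{poly}(b)$, and at most $n$ calls are active at a time. Finally, the same search with $\mathcal T_0$ and $\neg\phi$, started from $\mathit{init}_0$ and $\mathcal M_\phi(\varepsilon)$, decides whether $\mathfrak T\not\models\phi$. ∎

## 5 Complexity-theoretic results

### Upper bounds

A level increases only when part of a support is hidden. Under incr, a sequence of such steps yields a descent. Under pobs in a hierarchical architecture, it yields a chain of observer sets. Appendix B.1 makes this precise.

**Lemma 5.1.** *Under semantics $*$, every monitor constructed for $\phi$ has level at most $\min\{\mathit{ad}(\phi),\mathrm{rk}_*(\mathfrak A)\}$.*

Together with Lemma 4.2 and $\mathit{ad}(\phi)\le n$, this gives:

**Theorem 5.2.** *Let the architecture be part of the input. For every semantics $*$ and fixed $m\ge1$, model checking of the instances with $\min\{\mathit{ad}(\phi),\mathrm{rk}_*(\mathfrak A)\}\le m$ is in $(m-1)$-EXPSPACE. Without this restriction it is in TOWER.*

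### Lower bounds

The reduction has three steps. First we express a PSPACE computation as the run of a five-state automaton over periodic sets of numbers. Then we describe these sets succinctly as sets of word lengths. Finally we let nested modalities test these lengths.

Fix $K\in\mathrm{PSPACE}$ and put $I=\mathit{Map}\cup\{\mathit{bad},\mathit{last}\}$. A list of pairs $(r,q)$ with $0\le r<q$ *represents* the set of all $t\in\mathbb N$ such that $t\equiv r\pmod q$ for some listed pair.

**Lemma 5.3.** *From a word $x$ one can compute in logarithmic space lists with polynomially bounded moduli that represent sets $U_i$, $i\in I$, with the following properties. Let $t_0<t_1<\cdots$ enumerate $\mathbb N\setminus U_{\mathit{bad}}$.*

1. *Each $t_j$ lies in $U_\mu$ for exactly one $\mu\in\mathit{Map}$, denoted $\mu_j$.*
2. *There is a least index $e$ with $t_e\in U_{\mathit{last}}$.*
3. *$x\in K$ iff $(\mu_e\circ\dots\circ\mu_0)(1)=1$.*

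For the second step, an *expression of depth $1$* over an alphabet $\Sigma$ is a Boolean combination of NFAs over $\Sigma$. An *expression of depth $j+1$* is a Boolean combination of such NFAs and of terms $\exists R.E$, where $R$ is an NFA over $\Sigma\times\Sigma$ and $E$ has depth $j$. Boolean operations act on languages as usual, and

$$\mathcal L(\exists R.E)=\{w:\ R\text{ accepts }(w,w')\text{ for some }w'\in\mathcal L(E)\text{ with }|w'|=|w|\}.$$

The *shape* of an expression is its syntax tree with the NFAs left unspecified. We write $\mathit{pad}(x,k,n)$ for the word $x$ followed by $\exp_k(n)$ copies of a padding symbol.

**Lemma 5.4.** *Let $k\ge1$ and $n\ge|x|+2$, and let $U_i$ be the sets of Lemma 5.3 for the input $\mathit{pad}(x,k,n)$. In time polynomial in $n$ and $2^k$ one can construct expressions $E_i$, $i\in I$, of depth $k$ such that, for one sequence $\ell_0<\ell_1<\cdots$ and all $i\in I$,*

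$$\{|w|:w\in\mathcal L(E_i)\}=\{\ell_t:t\in U_i\}.$$

*The alphabet is $\{0,1\}^\beta$ for some $\beta\ge5$ that depends only on $K$. The shapes depend only on $k$.*

The third step needs a way to pass a word from one modality to the next.

**Definition 5.5.** Let $*\in\{\text{pobs},\text{incr}\}$. Consider agents $a_1,\dots,a_k$ and propositions $u_1,\dots,u_k\in V$. Let $O_j$ be the observation set of the $j$-th modality in $\langle\!\langle a_1\rangle\!\rangle\cdots\langle\!\langle a_k\rangle\!\rangle\mathit{true}$. These data form a *ladder* of length $k$ if

- $u_j\notin O_j$ for all $j$, and
- for $j\ge2$, we have $u_{j-1}\in O_j$, and some path of adjacent propositions from $u_{j-1}$ to $u_j$ avoids $O_j$ after its first vertex.

**Lemma 5.6.** *If $*\in\{\mathrm{pobs},\mathrm{incr}\}$ and $1\le k<\mathrm{rk}_*(\mathfrak A)$, then there is a ladder of length $k$.*

*Proof.* Suppose that $(a_1,C_1),\dots,(a_k,C_k)$ is a descent. For $j<k$, the connected set $C_j$ strictly contains $C_{j+1}$. Choose $u_j\in C_j\setminus C_{j+1}$ with a neighbour in $C_{j+1}$. Since $C_{j+1}$ is a component of $C_j\setminus P_{a_{j+1}}$, we have $u_j\in P_{a_{j+1}}\subseteq O_{j+1}$. Choose any $u_k\in C_k$. Under both semantics $C_j$ is disjoint from $O_j$, so the required paths exist inside the sets $C_j$.

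In the remaining case, $*=\text{pobs}$ and $\mathfrak A$ is not hierarchical. Then there are adjacent $p,q$ and agents $a\in\mathit{Ag}(p)\setminus\mathit{Ag}(q)$ and $b\in\mathit{Ag}(q)\setminus\mathit{Ag}(p)$. Take $(a_j,u_j)=(a,q)$ for odd $j$ and $(a_j,u_j)=(b,p)$ for even $j$. ∎

**Lemma 5.7.** *Let $*\in\{\mathrm{pobs},\mathrm{incr}\}$. Given $\mathfrak A$, a ladder of length $k\ge1$, a word $x$ and $n\ge|x|+2$, one can construct a structure $\mathfrak T$ with architecture $\mathfrak A$ and a formula $\phi$ with $\mathit{ad}(\phi)\le k+1$ such that*

$$\mathfrak T\models\phi\quad\text{iff}\quad\mathit{pad}(x,k,n)\in K.$$

*The construction takes time polynomial in $n$, $2^k$, $2^{|P|}$ and $|\mathit{Ag}|$. The formula does not depend on $x$ or $n$.*

### The classification

**Theorem 5.8.** *Fix an architecture $\mathfrak A$, one of the five semantics $*$, and $d\in\{1,2,\dots\}\cup\{\infty\}$. Let $m=\min\{d,\mathrm{rk}_*(\mathfrak A)\}$. Model checking for structures with architecture $\mathfrak A$ and formulas of alternation depth at most $d$ is*

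- *$(m-1)$-EXPSPACE-complete if $m<\infty$, and*
- *TOWER-complete if $m=\infty$.*

*If $2\le m<\infty$, hardness holds for a fixed formula.*

*Proof.* Membership is Theorem 5.2. For $m=1$, hardness follows from LTL model checking with one proposition.

Let $m\ge2$, so that $*\in\{\text{pobs},\text{incr}\}$. For a deterministic Turing machine $D$, let $K_D$ consist of the words $x$ followed by $j$ padding symbols such that $D$ accepts $x$ within space $j$. Then $K_D\in\mathrm{PSPACE}$.

If $m<\infty$, put $k=m-1$. Let $D$ decide a $k$-EXPSPACE-complete language in space $\exp_k(n)$, where $n\ge|x|+2$ is a polynomial in $|x|$. Lemmas 5.6 and 5.7 with $K=K_D$ give a polynomial-time reduction. Its formula is fixed and has alternation depth at most $m\le d$.

If $m=\infty$, let $D$ decide an arbitrary language in TOWER in space $\exp_{e(|x|)}(1)$, with $e\ge1$ elementary. Use the alternating ladder from Lemma 5.6 with $k=e(|x|)$, and take $n=|x|+2$. The resulting reduction is elementary. ∎

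**Corollary 5.9.** *Let the architecture be part of the input.*

1. *Under decr, model checking is PSPACE-complete.*
2. *Under incr, it is $(N-1)$-EXPSPACE-complete for each fixed number $N\ge1$ of agents, and TOWER-complete if the number of agents is unbounded.*
3. *Under pobs, it is $(d-1)$-EXPSPACE-complete for each fixed bound $d\ge1$ on the alternation depth, and TOWER-complete without a bound. Three agents and two propositions suffice for hardness.*
4. *Under pobs with unbounded alternation depth, it is EXPSPACE-complete for two agents. It is also EXPSPACE-complete for pairwise disjoint sets $P_a$.*

*Proof.* Combine Theorems 5.2 and 5.8 with Lemma 3.2 and Example 3.3. For TOWER-hardness in item 2, use the last reduction above with the first architecture of Example 3.3 for $N=k+1$. For hardness in item 4, use $P_a=\varnothing$ and $P_b=\{p\}$. ∎

**Remark 5.10.** Lemma 5.3 of the arXiv version of [1] states an EXPTIME bound under pobs for pairwise disjoint sets $P_a$. By item 4, this would imply EXPTIME = EXPSPACE.

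The gap is in Lemma D.4 there. Inside the scope of another agent, its automaton stores for agent $b$ only the set of all states of $\mathcal T_b$ reachable in the given number of steps. This forgets which states are reachable under the same observation.

For example, let $P_a=\varnothing$ and $P_b=\{p\}$, and let $\mathcal T_a$ be a single loop. Let $\mathcal T_b$ have the transitions $\mathit{init}_b\to s_1,s_2,s_3$, $s_1\to s_1$, $s_2\to s_3$ and $s_3\to s_2$, with $p$ true only in $s_3$. The reachable set is $\{s_1,s_2,s_3\}$ after every positive number of steps. However, the formula $\langle\!\langle a\rangle\!\rangle(\langle\!\langle b\rangle\!\rangle\Box\neg p\wedge\langle\!\langle b\rangle\!\rangle\Diamond p)$ holds after one step and fails after two.

## 6 Conclusion

Under each of the five semantics, the complexity of SLTL model checking is determined by the minimum of the alternation depth and $\mathrm{rk}_*(\mathfrak A)$. This answers the complexity questions left open in [1]. Under the pure observation-based semantics, two agents never require more than exponential space, while three agents and two propositions can make the problem TOWER-complete.

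The classification concerns structures in which $\mathcal T_a$ is labeled by exactly the propositions in $P_a$. Remark 3.4 of [1] mentions a variant in which $\mathcal T_a$ may also constrain propositions that $a$ does not observe. Lemma 4.1 can fail for that variant, and we leave its classification open.

# Appendix

## A Proofs for Section 3

*Proof of Lemma 3.2.* (a) In a descent, $P_{a_j}$ meets $C_{j-1}$ while $P_{a_1},\dots,P_{a_{j-1}}$ do not. So the agents $a_1,\dots,a_k$ are distinct. An observer of a proposition in $C_k$ is a further agent, whence $k+1\le|\mathit{Ag}|$. A descent of length one exists iff $P_a\ne V$ for some $a$.

(b) Given the chain, choose $a_1\notin\mathit{Ag}(p_1)$, and $a_j\in\mathit{Ag}(p_{j-1})\setminus\mathit{Ag}(p_j)$ for $j\ge2$. The propositions $p_i$ are pairwise adjacent, and $a_j$ observes none of $p_j,\dots,p_k$. We can therefore take $C_j$ to be the component containing $p_j,\dots,p_k$. For $j\ge2$, the set $P_{a_j}$ meets $C_{j-1}$ in $p_{j-1}$.

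Conversely, let $\mathfrak A$ be hierarchical and take a descent. Choose $p_j\in C_j$ such that $\mathit{Ag}(p_j)$ is maximal under inclusion. Suppose $\mathit{Ag}(q)\subseteq\mathit{Ag}(p_j)$ and $q'\in C_j$ is adjacent to $q$. Then $\mathit{Ag}(q')$ meets $\mathit{Ag}(p_j)$, so the two are comparable, and maximality gives $\mathit{Ag}(q')\subseteq\mathit{Ag}(p_j)$.

By connectivity, $\mathit{Ag}(p_j)$ contains all observers of all elements of $C_j$. For $j\ge2$ this gives $\mathit{Ag}(p_j)\cup\{a_j\}\subseteq\mathit{Ag}(p_{j-1})$. Since $a_j\notin\mathit{Ag}(p_j)$ for every $j$, the chain is strict. ∎

## B Proofs for Section 5

### B.1 Levels of monitors

*Proof of Lemma 5.1.*

**Alternation depth.** We show by induction that the levels in $\mathcal M_\chi$ are at most $\mathit{ad}(\chi)$. Let $\chi=\langle\!\langle a\rangle\!\rangle\varphi$, and let $\chi'$ be a maximal standpoint subformula of $\varphi$. If the agent of $\chi'$ is $a$, then $O_{\chi'}=O_\chi$ under all five semantics, so every member of $\mathcal M_{\chi'}$ is visible. Otherwise $\mathit{ad}(\chi')<\mathit{ad}(\chi)$. Hence all members of groups have level less than $\mathit{ad}(\chi)$, as required.

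**Step, public-history and decremental semantics.** Here $O_{\chi'}\subseteq O_\chi$ whenever $\chi'$ occurs inside $\chi$. There are no groups, and all monitors are basic.

For the remaining cases, consider a monitor $M_1$ of level $m\ge2$. Unfolding its definition gives monitors $M_1,\dots,M_m$ and nested standpoint subformulas $\chi_1,\dots,\chi_m$, listed from the outside in. For $j<m$ we have $M_j=\mathit{pow}(\Gamma_j,O_{\chi_j})$ and $M_{j+1}\in\Gamma_j$, while $M_m=B_{\chi_m}$. We must find a descent of length $m-1$. Under pobs and incr, a basic monitor of agent $a$ has support $P_a$.

**Pure observation-based semantics, hierarchical architecture.** For nonempty $A\subseteq\mathit{Ag}$ put $X_A=\bigcap_{b\in A}P_b$. We claim that

$$\text{if }X_A\text{ and }X_{A'}\text{ share some }p\notin P_a,\text{ then }X_A\cap P_a=X_{A'}\cap P_a.$$

Let $q\in X_A\cap P_a$. Both $\mathit{Ag}(p)$ and $\mathit{Ag}(q)$ contain $A$, so they are comparable. Agent $a$ observes $q$ but not $p$. Hence $A'\subseteq\mathit{Ag}(p)\subseteq\mathit{Ag}(q)$, and $q\in X_{A'}$. The claim follows by symmetry.

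By induction on the construction, every support has the form $X_A$, and the support of $\mathit{pow}(\Gamma,P_a)$ equals $X\cap P_a$ for the support $X$ of any one member of $\Gamma$.

Let $a_j$ be the agent of $\chi_j$. The support of $M_j$ is then $P_{a_j}\cap\dots\cap P_{a_m}$. For $j<m$, the monitor $M_{j+1}$ is not visible at $\chi_j$, so its support contains some $p_j\notin P_{a_j}$. Agent $a_m$ observes all the $p_j$, so their observer sets are comparable. Moreover $a_1\notin\mathit{Ag}(p_1)$, and $a_{j+1}\in\mathit{Ag}(p_j)\setminus\mathit{Ag}(p_{j+1})$ for $j\le m-2$. Thus

$$\mathit{Ag}\supsetneq\mathit{Ag}(p_1)\supsetneq\dots\supsetneq\mathit{Ag}(p_{m-1})\ne\varnothing,$$

and Lemma 3.2(b) gives the descent.

**Incremental semantics.** By induction on the construction, we assign to each monitor $M=\mathit{pow}(\Gamma,O)$ a component $C(M)$ of $V\setminus O$ such that

- (i) each proposition in the support of $M$ has a neighbour in $C(M)$, and
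- (ii) $C(M')\subsetneq C(M)$ for each non-basic $M'\in\Gamma$.

Let $M'\in\Gamma$ have support $X'$, so that $X'\setminus O\ne\varnothing$. Put $D(M')=X'\setminus O$ if $M'$ is basic, and $D(M')=(X'\setminus O)\cup C(M')$ otherwise. In the second case, $M'$ was created with an observation set $O'\supseteq O$, and $C(M')$ avoids $O'$. So in both cases $D(M')\subseteq V\setminus O$.

The set $D(M')$ is connected, and every element of $X'\cap O$ has a neighbour in it. For basic $M'$ this holds because $X'$ is a clique. Otherwise it follows from (i) for $M'$.

Linked monitors have intersecting sets $D(M')$. So the union of these sets over $\Gamma$ is connected, and we let $C(M)$ be the component of $V\setminus O$ containing it. Then (i) holds. The inclusion in (ii) is strict because the nonempty set $X'\setminus O$ lies in both $C(M)$ and $O'$.

We obtain $C(M_1)\supsetneq\dots\supsetneq C(M_{m-1})$. Let $b_1,\dots,b_t$ be the agents of all modalities on the branch from the root to $\chi_{m-1}$, inclusive. Let $D_i$ be the component of $V\setminus(P_{b_1}\cup\dots\cup P_{b_i})$ that contains $C(M_{m-1})$. Every $C(M_j)$ occurs among the $D_i$.

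For $i\ge2$, the set $D_i$ is a component of $D_{i-1}\setminus P_{b_i}$, and it equals $D_{i-1}$ unless $P_{b_i}$ meets $D_{i-1}$. Deleting the pairs $(b_i,D_i)$ with $D_i=D_{i-1}$ therefore leaves a descent of length at least $m-1$. ∎

### B.2 Periodic sets

*Proof of Lemma 5.3.* Take $\pi$ and $\gamma$ from Theorem 2.1. By the standard simulation of polynomial time by circuits, we construct in logarithmic space a circuit with gates $1,\dots,s$ of fan-in at most two. Its first $\pi(|x|)$ gates are the inputs $y$. For each $\mu\in\mathit{Map}$ it has a gate $o_\mu$ with value $1$ iff $\gamma(x,y)=\mu$. It also has a gate $o_{\mathit{last}}$ with value $1$ iff all inputs are $1$.

Call $v\in\{0,1\}^s$ *consistent* if it respects all non-input gates. Each input has exactly one consistent extension, and this bijection preserves the lexicographic order.

Split the first $s(s+1)/2$ primes, in increasing order, into consecutive sets $\Pi_1,\dots,\Pi_s$ with $|\Pi_j|=j$. Put

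$$Q_j=\prod_{q\in\Pi_j}q,\qquad Q=\prod_jQ_j,\qquad w_j=Q/Q_j,\qquad \mathit{code}(v)=\sum_jv_jw_j .$$

We have $Q_1=2$ and $Q_{j+1}\ge2Q_j$. Hence $w_j>\sum_{i>j}w_i$ and $\sum_jw_j<2w_1=Q$. So $\mathit{code}$ maps $\{0,1\}^s$ into $\{0,\dots,Q-1\}$, and it is strictly increasing with respect to the lexicographic order.

For $t\in\mathbb N$, let $v_j(t)=0$ if $\min\Pi_j$ divides $t$, and $v_j(t)=1$ otherwise. Consider the conditions

$$t\equiv v_j(t)\,w_j\pmod q\qquad\text{for all }j\text{ and all }q\in\Pi_j.\tag{1}$$

A prime $q\in\Pi_j$ divides $w_i$ iff $i\ne j$. Therefore $t=\mathit{code}(v)$ satisfies $v(t)=v$ and (1). Conversely, if $t<Q$ satisfies (1), then $t=\mathit{code}(v(t))$ by the Chinese remainder theorem.

Let $U_{\mathit{bad}}$ contain the numbers $t$ for which (1) fails or $v(t)$ is inconsistent. For the other $i\in I$, let $U_i=\{t:v_{o_i}(t)=1\}$. Property 1 follows from consistency. The numbers below $Q$ outside $U_{\mathit{bad}}$ are exactly the codes of the consistent vectors. In increasing order they run through all inputs lexicographically, and only the final one lies in $U_{\mathit{last}}$. Theorem 2.1 now gives properties 2 and 3.

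Each single congruence in (1), each gate condition and each condition $v_j(t)=1$ depends only on $t$ modulo a product of at most three of the primes. These primes are polynomially bounded and can be enumerated in logarithmic space. The value $w_j\bmod q$ is obtained by multiplying the primes outside $\Pi_j$ modulo $q$. So all the residue classes can be listed in logarithmic space. ∎

### B.3 Sets of word lengths

Let $A$ be an NFA over $\Sigma\times\{0,1\}$ and let $W\ge2$. The *window condition* $\mathit{Win}_W(A)$ is the set of words $w$ such that $A$ accepts $(w,0^i1^W0^j)$ for some $i,j$ with $i+W+j=|w|$.

A window condition can say that a factor identified by a finite automaton has length $W$. It can also say that some two positions at distance $W$ violate a given local constraint. The next lemma is a version of Stockmeyer's counter construction [15].

**Lemma B.1.** *Let $|\Sigma|\ge6$, $W_1\ge2$ and $W_{j+1}=W_j2^{W_j-1}$. Then $W_j\ge\exp_{j-1}(W_1)$, and $\mathit{Win}_{W_j}(A)$ is defined by an expression of depth $j$ whose shape depends only on $j$. The expression can be constructed in time polynomial in $2^j$, $W_1$, $|A|$ and $|\Sigma|$.*

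*Proof.* The inequality follows from $W_{j+1}\ge2^{W_j}$. For $j=1$, one NFA guesses the marking, counts to $W_1$ and simulates $A$.

For the induction step put $W=W_j$. Name six letters of $\Sigma$ as a blank $\sqcup$, a separator $\#$, and *digits* $(b,c)\in\{0,1\}^2$. A *row* is $\#$ followed by at least one digit. Its bits $b$ encode a number, least significant bit first. We require that the carry $c$ of a digit is $1$ iff all earlier bits of the row are $1$. Let $Y$ be the conjunction of the following conditions.

1. The word consists of blanks, a nonempty sequence of rows, and blanks. All bits of the first row are $0$. The last row is the only one in which all bits are $1$.
2. The first row and the last row have length $W$.
3. Suppose positions $i$ and $i+W$ both carry non-blank letters. If the first is $\#$, so is the second. If the first is $(b,c)$, the second is a digit with bit $b\oplus c$.

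Condition 1 is regular, condition 2 consists of two window conditions, and condition 3 is the complement of a window condition. By induction, $Y$ is an expression of depth $j$.

Conditions 2 and 3 force all rows to have length $W$, and each row to encode the successor of the previous one. Hence $\mathcal L(Y)=\sqcup^*u\,\sqcup^*$ for a single blank-free word $u$ of length $W2^{W-1}=W_{j+1}$.

Let $R$ read $(w,w')$ and simulate $A$ on $w$, marking exactly the positions where $w'$ is not blank. Then $\exists R.Y$ defines $\mathit{Win}_{W_{j+1}}(A)$. The step makes three recursive calls on NFAs with constantly many states, which gives the time bound. ∎

*Proof of Lemma 5.4.* Put $\hat x=\mathit{pad}(x,k,n)$. We first build a machine whose running times encode the sets $U_i$, and then describe its runs by expressions.

**Space.** Given $x$, and $k$ and $n$ in unary, the transducer of Lemma 5.3 can be simulated on $\hat x$ in space $O(\exp_{k-1}(n))$. The simulation stores $|\hat x|$ and the input position in binary, and does not store the output. Each modulus in the output also has $O(\exp_{k-1}(n))$ bits.

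Choose a constant $c$, depending only on $K$, such that $c\exp_{k-1}(n)-1$ cells per tape suffice for all this. Put $W_1=cn$ and $W=W_k$. Then $W\ge\exp_{k-1}(cn)\ge c\exp_{k-1}(n)$.

**The machine.** We use a fixed nondeterministic multitape machine with input $(x,1^k,1^n)$. Each tape has $W-1$ cells, and the machine can detect the tape ends. It consists of a *worker* and a *clock*, which run in parallel on separate tapes and never halt.

The worker guesses a number $1\le q<2^{W-1}$ in one sweep and sets $r=0$. It then repeats the following round.

1. It simulates the transducer and stores in its finite control the set $J$ of those $i\in I$ whose list contains $(r,q)$.
2. It replaces $r$ by $(r+1)\bmod q$.
3. It waits until the clock ticks.

The worker has at most $2^{\kappa(W-1)}$ configurations for some constant $\kappa$. From the start, and after each tick, it reaches its waiting state on every branch. It therefore does so within $2^{\kappa(W-1)}$ steps.

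The clock is deterministic and ignores the worker. It repeatedly counts through all values of a counter with $(\kappa+1)(W-1)$ bits, stored on $\kappa+1$ tracks. At each overflow it ticks for one step.

The tick times $\tau_0<\tau_1<\cdots$ are the same in all runs, and the worker is waiting at each of them. At time $\tau_t$, the set $J$ consists of those $i$ whose list contains $(t\bmod q,q)$.

Call a control state *$i$-final* if the clock is ticking and $i\in J$. Then some run is in an $i$-final state after exactly $\tau$ steps iff $\tau=\tau_t$ for some $t\in U_i$.

**The expressions.** Encode a configuration as a row consisting of $\#$ and $W-1$ cell letters. The $j$-th cell letter records the $j$-th symbol of each tape, the heads at that cell, and the transition about to be executed. The following conditions on a word are checked by an NFA of size polynomial in $n+k$.

- The word is a nonempty sequence of rows, of unconstrained lengths.
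- The first row describes the initial configuration, padded with blank cells.
- In each row, every head occurs once, all cell letters name the same transition, and this transition is applicable.
- The target state of each row's transition is the source state of the next row's transition.
- The source state in the last row is $i$-final.

Two window conditions state that the first and last rows have length $W$. The complement of a third window condition states the following for all positions $j$ and $j+W$ of the word. One of them carries $\#$ iff the other does. If neither does, the tape symbols and heads at $j+W$ are those determined by the letters at $j-1$, $j$ and $j+1$.

Let $E_i$ be the conjunction of all these conditions. By Lemma B.1 it has depth $k$, and its shape depends only on $k$. It defines exactly the encodings of the finite runs that end in an $i$-final state. The claim follows with $\ell_t=(\tau_t+1)W$.

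The alphabet depends only on the machine. Before constructing the expressions, we extend it by unused letters so that it can be identified with $\{0,1\}^\beta$ for some $\beta\ge5$. ∎

### B.4 From expressions to SLTL

Let $\Sigma=\{0,1\}^\beta$, and call position $\ell(\beta+1)$ *boundary $\ell$*. For $X\subseteq P$, a history $h$ is *$X$-aligned* if it ends at a boundary and all propositions of $X$ are true at all its boundaries. *Aligned* means $V$-aligned.

If $h$ ends at boundary $\ell$, the values of a proposition $p$ between the boundaries spell a word $h_p\in\Sigma^\ell$. The next lemma lets an agent run NFAs on these words without additional propositions.

**Lemma B.2.** *Let $P_b\ne\varnothing$ and let $A_1,\dots,A_c$ be NFAs over $\Sigma^{P_b}$. There are a system $\mathcal T_b$ over $P_b$ and LTL formulas $\psi_1,\dots,\psi_c$ with the following properties.*

*(a) Every $P_b$-aligned history is a prefix of a word in $\mathit{Traces}^P(\mathcal T_b)$.*

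*(b) If its observation set contains $P_b$, then $\langle\!\langle b\rangle\!\rangle\psi_i$ holds at a history $h$ iff $h$ is $P_b$-aligned and $A_i$ accepts $(h_p)_{p\in P_b}$.*

*The formulas depend only on $P_b$ and $c$. The construction is polynomial in the sizes of the NFAs and of their alphabet.*

*Proof.* Combine the NFAs into one complete NFA with a single initial state and sets $F_1,\dots,F_c$, such that accepting with $F_i$ gives the language of $A_i$. Its states become states of $\mathcal T_b$ with label $P_b$. A letter of $\Sigma^{P_b}$ is a sequence of $\beta$ subsets of $P_b$. Replace each transition by a path through $\beta$ new states carrying these labels. We call the result the *main part*. Completeness gives (a).

For $1\le i\le c$, consider the infinite word

$$\eta_i=\varnothing^{\,i-1}\;P_b\;\varnothing^{\,c-i}\;P_b\;\varnothing^{\,\omega}.$$

Add a *tail* spelling $\eta_i$, that is, a path of $c+1$ states followed by a state with label $\varnothing$ and a loop. Add a transition from every state of $F_i$ to the first state of this tail. Let $\psi_i$ state that the projection to $P_b$ of the word starting at the next position is $\eta_i$.

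A path that stays in the main part has infinitely many nonempty labels. On any other initial path, the last nonempty label occurs exactly $c+1$ steps after the last state in the main part. The words $\eta_i$ are distinct. So an initial path can be continued with the labels $\eta_i$ iff it ends in $F_i$. The initial paths ending in $F_i$ spell exactly the aligned encodings of the words accepted by $A_i$. This proves (b). ∎

*Proof of Lemma 5.7.* Let the ladder consist of $a_1,\dots,a_k$ and $u_1,\dots,u_k$. Take the expressions $E_i$ and the numbers $\ell_t$ from Lemma 5.4.

**Tests.** We use NFAs that read $h_p$ for one $p\in V$, or $(h_p,h_q)$ for adjacent $p,q$. We assign each occurrence of such an NFA $A$ to an agent that observes the propositions concerned. The resulting formula from Lemma B.2 is written $A(p)$ or $A(p,q)$. The lemma applies because, under pobs and incr, the observation set of a modality of agent $b$ always contains $P_b$.

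Each agent with $P_b\ne\varnothing$ also receives an NFA accepting all words. Let $\mathit{al}$ be the conjunction of these tests. As $V\ne\varnothing$, it holds exactly at the aligned histories. The systems $\mathcal T_b$ are those of Lemma B.2, and a single loop if $P_b=\varnothing$. Every aligned history then extends to a trace of every agent.

**Translation.** For $1\le j\le k$ and an expression $E$ of depth $k-j+1$, we define a formula $\mathit{tr}_j(E)$. It is used under the modalities of $a_1,\dots,a_j$, in this order. The translation commutes with Boolean operations, and $\mathit{tr}_j(A)=A(u_j)$ for an NFA $A$.

For $j<k$, let $u_j=v_0,v_1,\dots,v_s=u_{j+1}$ be a simple path provided by the ladder. With $\mathit{Eq}$ an NFA for equality of two words, put

$$\mathit{tr}_j(\exists R.E')=\langle\!\langle a_{j+1}\rangle\!\rangle\Big(\mathit{al}\wedge R(v_0,v_1)\wedge\bigwedge_{i=1}^{s-1}\mathit{Eq}(v_i,v_{i+1})\wedge\mathit{tr}_{j+1}(E')\Big).$$

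We claim that for every aligned history $h$,

$$\mathit{tr}_j(E)\text{ holds at }h\quad\text{iff}\quad h_{u_j}\in\mathcal L(E).\tag{2}$$

We argue by induction on $E$. Only the case $\exists R.E'$ needs an argument.

Suppose the formula holds, with witness history $h'$. Then $h'$ is aligned, and $h'_{v_0}=h_{v_0}$ because $v_0\in O_{j+1}$. The equality tests force $v_1,\dots,v_s$ to carry the same word $w'$ in $h'$. So $R$ accepts $(h_{u_j},w')$, and $w'\in\mathcal L(E')$ by induction.

Conversely, let $w'\in\mathcal L(E')$ be such that $R$ accepts $(h_{u_j},w')$. Obtain $h'$ from $h$ by writing $w'$ on each of $v_1,\dots,v_s$. These propositions lie outside $O_{j+1}$, so $h'\sim_{O_{j+1}}h$. The history $h'$ is aligned, extends to a trace of $\mathcal T_{a_{j+1}}$, and satisfies all conjuncts. This proves (2).

For $i\in I$ put

$$\theta_i=\langle\!\langle a_1\rangle\!\rangle\big(\mathit{al}\wedge\mathit{tr}_1(E_i)\big).$$

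This formula is false at positions that are not boundaries. Since $u_1\notin O_1$, a witness history may carry any word of the current length on $u_1$. So at an aligned history ending at boundary $\ell$, the formula $\theta_i$ holds iff $\mathcal L(E_i)$ contains a word of length $\ell$. By Lemma 5.4, this means that $\ell=\ell_t$ for some $t\in U_i$.

**The main system.** For $z\in\{1,\dots,5\}$, let $\sigma_z$ be the word consisting of $z+1$ copies of the letter $P$ followed by $\beta-z$ copies of $\varnothing$. Let $\mathcal T_0$ generate exactly the words $\sigma_{z_0}\sigma_{z_1}\cdots$. Five cycles through a common initial state suffice. On these traces, $\mathit{al}$ holds exactly at the boundaries. At boundary $\ell$, the formula

$$\mathit{st}_z=\bigwedge_{1\le i\le z}\bigcirc^iu_1\ \wedge\bigwedge_{z<i\le\beta}\bigcirc^i\neg u_1$$

says that $z_\ell=z$.

**The formula.** Define

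$$\mathit{act}_\mu=\theta_\mu\wedge\neg\theta_{\mathit{bad}},\qquad \mathit{idle}=\bigwedge_{\mu\in\mathit{Map}}\neg\mathit{act}_\mu,\qquad \mathit{end}=\theta_{\mathit{last}}\wedge\neg\theta_{\mathit{bad}},$$

$$\mathit{run}=\mathit{st}_1\wedge\Box\bigwedge_{z=1}^5\Big(\mathit{al}\wedge\mathit{st}_z\to\big((\mathit{idle}\to\bigcirc^{\beta+1}\mathit{st}_z)\wedge\bigwedge_{\mu\in\mathit{Map}}(\mathit{act}_\mu\to\bigcirc^{\beta+1}\mathit{st}_{\mu(z)})\big)\Big),$$

$$\phi=\mathit{run}\to\big(\neg\mathit{end}\ \,\mathrm U\ (\mathit{end}\wedge\bigcirc^{\beta+1}\mathit{st}_1)\big).$$

Use the notation of Lemma 5.3 for the input $\mathit{pad}(x,k,n)$. On every trace of $\mathcal T_0$, the formula $\mathit{act}_\mu$ holds exactly at the boundaries $\ell_{t_j}$ with $\mu_j=\mu$. Hence exactly one trace satisfies $\mathit{run}$. It starts with $z_0=1$, applies $\mu_j$ at boundary $\ell_{t_j}$, and keeps its value at all other boundaries.

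The formula $\mathit{end}$ first holds at boundary $\ell_{t_e}$. On the trace satisfying $\mathit{run}$, the value at the next boundary is $(\mu_e\circ\dots\circ\mu_0)(1)$. By Lemma 5.3, $\mathfrak T\models\phi$ iff $\mathit{pad}(x,k,n)\in K$.

A branch of $\phi$ contains at most the $k$ ladder modalities and one test, so $\mathit{ad}(\phi)\le k+1$. The formula is determined by the architecture, the ladder with its paths, $\beta$ and the shapes of the $E_i$. It therefore does not depend on $x$ or $n$. The time bound follows from Lemmas 5.4 and B.2. ∎
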